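# The Complexity of Recovering Exponential Sums from Projections onto Prescribed Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bivariate exponential sum of order $M$ is determined by its frequency projections onto any $M+1$ pairwise non-parallel lines. Since projected frequencies may cancel, the known reconstruction passes through an $\ell_0$-minimization over a finite candidate set, and such problems are NP-hard in general. We ask whether this particular one is hard. For $L$ arbitrary pairwise non-parallel lines, we solve it with polynomially many exact operations whenever its minimum is at most a fixed multiple of $L$. In particular, $M+1$ lines always allow a deterministic reconstruction at polynomial cost, although of very large degree. For lines through the origin we prove more: no candidate set is needed, the problem becomes NP-hard for orders up to $L^{1+\varepsilon}$ when the directions are part of the input, and with $M+1$ lines plain $\ell_1$-minimization is exact.

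*Key words and phrases:* Bivariate exponential sums, sparse recovery, discrete tomography, computational complexity, Szemerédi–Trotter theorem

*2020 AMS Mathematics Subject Classification:* 65T40, 94A12, 52C10, 68Q25

## 1 Introduction

An economical way to identify a bivariate exponential sum

$$f(x)=\sum_{k=1}^M c_k e^{i y_k\cdot x}\qquad\text{for } x\in\mathbb R^2 \tag{1}$$

is to sample it on $L$ lines and to run a univariate Prony method on each of them [14, 15]. This yields projections of the frequency vectors $y_k$, which must then be matched. Terms with the same projection are merged, and they may cancel.

Diederichs and Iske [5] (see also [4]) extended a theorem of Rényi [16] to this situation: any $M+1$ pairwise non-parallel lines determine $f$ among all sums of order at most $M$. Their proof gives no algorithm. They characterize $f$ as the sparsest solution of a linear system on a finite candidate set, refer to the NP-hardness of $\ell_0$-minimization, and point out that the usual justification of the $\ell_1$-relaxation is not to be expected. Their linear systems are very special, however. So we ask: *is this minimization problem really hard, and how does the answer depend on the ratio $M/L$?*

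As far as we know, this question has not been studied. For $L\ge 2M$ the coherence criterion of [6] shows that $\ell_1$-minimization succeeds. The efficient methods we know for fewer lines exclude cancellation, choose the samples adaptively [3, 14], or rely on random directions or random frequencies [7]. Much is known about uniqueness from fewer lines, for generic directions [12, 13] and for lattice frequencies [2]. For a fixed set of at least three directions, the reconstruction of lattice sets from X-rays is NP-hard [9]. In contrast, we consider a growing number of lines, over which we have no control, and we make no assumption on frequencies or coefficients.

The paper is organized as follows. Section 2 shows that a candidate set of size $O(L)$ can be searched by linear algebra. In Section 3, which contains the main argument, we replace an arbitrary finite candidate set by polynomially many sets of size $O(L)$. In Section 4 we conclude that the $\ell_0$-problem on a finite candidate set has polynomial complexity for $M=O(L)$. This makes the theorem of [5] effective with exactly $M+1$ lines. Section 5 treats lines through the origin. There we remove the candidate set, prove NP-hardness for $M\le L^{1+\varepsilon}$, and show that $\ell_1$-minimization already succeeds for $L=M+1$. Section 6 gives two examples.

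Throughout, the projections are the input, and they are exact. An *operation* is an exact arithmetic operation, a comparison, or an evaluation of the exponential function or the logarithm. The polynomials bounding our running times have enormous degree, so only the $\ell_1$-method is proposed for practical use. All constants implied by $O(\cdot)$ are absolute, and $c$ denotes an absolute constant that may change between statements.

## 2 Fibres and Small Candidate Sets

Fix pairwise non-parallel lines

$$\ell_j=\{\lambda v_j+b_j\eta_j:\lambda\in\mathbb R\},\qquad v_j\perp\eta_j,\qquad j=1,\dots,L.$$

A *weight function* is a finitely supported map $w:\mathbb R^2\to\mathbb C$, and its *order* is $|\operatorname{supp}w|$. The sum (1) corresponds to $w(y_k)=c_k$. The frequencies and coefficients of $f|_{\ell_j}$ are recorded by the *projection*

$$P_jw(t)=\sum_{v_j\cdot y=t}w(y)\,e^{ib_j y\cdot\eta_j}\qquad\text{for } t\in\mathbb R .$$

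If $\|v_j\|_2=1$ and all $\|y_k\|_2<\pi$, then $P_jw$ is obtained from $2M$ samples on $\ell_j$ at step size one.

Let finitely supported *data* $d_1,\dots,d_L:\mathbb R\to\mathbb C$ be given. A *solution* is a weight function with $P_jw=d_j$ for all $j$. For a non-empty finite candidate set $U\subset\mathbb R^2$ of size $N$, the problem of [5] takes the form

$$\text{minimize } |\operatorname{supp}w|\quad\text{among all solutions with }\operatorname{supp}w\subset U. \tag{2}$$

A *ghost* is a weight function whose $L$ projections vanish. A solution is *reduced* if no non-zero ghost is supported in its support. Every minimizer of (2) is reduced, since otherwise we could remove a point by subtracting a multiple of a ghost.

We call the line $\{y:v_j\cdot y=t\}$ a *fibre*, and we call it *visible* if $d_j(t)\ne0$. Each point lies on exactly $L$ fibres, and two distinct points share at most one. If $X$ is the support of a solution, then every visible fibre meets $X$, and **an invisible fibre that meets $X$ contains at least two points of $X$**. We use two known results.

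**Theorem 2.1** (Diederichs and Iske [5, Theorem 2.3 and Lemma 2.4]). *If $L\ge M+1$, there is at most one solution of order at most $M$. Its support is contained in the set $\tilde X$ of points lying on at least two visible fibres.*

**Theorem 2.2** (Szemerédi and Trotter [17]). *There is a constant $c_0\ge1$ with the following property. For $k\ge2$, at most $c_0(n^2/k^3+n/k)$ lines contain at least $k$ of $n$ given points of $\mathbb R^2$. The same bound holds for the number of points lying on at least $k$ of $n$ given lines.*

For $D\subset U$ and $0<\gamma\le1$ we put

$$D^{(\gamma)}=\{y\in U:\text{ at least }\gamma L\text{ fibres through }y\text{ meet }D\}\supset D .$$

At most $|D|L$ fibres meet $D$. Hence Theorem 2.2 gives

$$|D^{(\gamma)}|\le 2c_0K^2\gamma^{-3}L\qquad\text{if } |D|\le KL,\quad K\ge 1,\quad \gamma L\ge2. \tag{3}$$

Small candidate sets are handled by a standard rank estimate, cf. [1].

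**Lemma 2.3.** *Let $C\subset\mathbb R^2$ satisfy $|C|\le KL$. Then the ghosts supported in $C$ form a space of dimension at most $K^2$. All reduced solutions supported in $C$ can be listed by solving at most $(|C|+1)^{K^2}$ linear systems.*

*Proof.* Let $\Phi$ be the matrix of $w\mapsto(P_1w,\dots,P_Lw)$ on $\mathbb C^C$, and let $k$ be its nullity. The diagonal entries of $\Phi^*\Phi$ equal $L$, and the other entries have modulus at most one. The Hermitian matrix $\Phi^*\Phi-LI$ has the eigenvalue $-L$ with multiplicity $k$. Its squared Frobenius norm therefore lies between $kL^2$ and $|C|^2$, so that $k\le K^2$.

If $w$ is a reduced solution supported in $C$, the columns indexed by its support are independent. They extend to a basis of the column space, indexed by $C\setminus Z$ with $|Z|=k$, and $w$ is the only solution supported in $C\setminus Z$. So it suffices to try all $Z$ of size $k$ for which the remaining columns are independent. Every solution found in this way is reduced. $\square$

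## 3 Containers for the Frequency Vectors

Fix an integer $\kappa\ge1$, and consider solutions of order at most $\kappa L$. By Theorem 2.2, only $O(\kappa^2L)$ points lie on $L/2$ visible fibres. The difficulty lies with the frequencies that are cancelled in most directions. We locate them without using the data, through the many fibres that join them to other frequencies. Put

$$\delta=\frac1{16\kappa},\qquad \rho_*=1024\,c_0\kappa^3,\qquad p=2100 .$$

**Definition 3.1.** A *web* is a pair $(A,B)$ of non-empty, possibly overlapping subsets of $U$, each of size at most $\kappa L$, together with a set of *edges* $(x,y)\in A\times B$, such that:

1. each edge consists of two distinct points on a common fibre;
2. each $x\in A$ is the first entry of at least $\delta L$ edges, and no two edges with first entry $x$ lie on the same fibre;
3. the same holds for each $y\in B$ as second entry.

Note that $(B,A)$ is then a web as well.

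In the spirit of the container method of Kleitman and Winston [11], we construct few small sets which together capture a good part of every web. We alternate two operations. One shrinks a set but loses points of the web, and the other regains points but enlarges the set. The count of tuples in the following proof is of the kind used in dependent random choice [8].

**Lemma 3.2.** *Let $\rho\ge\rho_*$ and $L\ge\rho^{1000}$. Let $0\le s\le1000$ and $1\le t\le25$ be integers, and put $s'=\lceil(2s+2t+5)/3\rceil$. From any $D\subset U$ with $|D|\le\rho^sL$ one can compute, with $(N+L)^{O(1)}$ operations,*

- *a set $D^+\subset U$ with $|D^+|\le\rho^{2s+3t+7}L$, and*
- *a family $\mathcal S(D)$ of at most $\rho^{30p}$ subsets of $D$, each of size at most $\rho^{s'}L$,*

*such that the following holds for every web $(A,B)$ with $|D\cap A|\ge\rho^{-t}L$.*

*(a) $|D^+\cap B|\ge\delta L/2$.*

*(b) Some member of $\mathcal S(D)$ contains at least $\rho^{-2t-7}L$ points of $A$.*

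*Proof.* We may assume $D\neq\emptyset$.

*Construction.* Put $\gamma=\rho^{-t-2}$ and $D^+=D^{(\gamma)}$. Since $\gamma L\ge2$ and $\rho\ge2c_0$, the bound on $|D^+|$ follows from (3).

Call a fibre *heavy* if it contains more than $\rho^{s'}$ points of $D$, and *light* otherwise. For $y\in D^+$, let $D_y$ consist of the points of $D$ on the light fibres through $y$. Then $|D_y|\le\rho^{s'}L$. We say that $y$ *covers* a tuple in $D^p$ if all its entries belong to $D_y$. Put

$$\theta=\rho^{-p(t+4)},\qquad r=\lfloor\rho^{p(t+5)}/4\rfloor\le\rho^{30p},$$

and call a tuple *popular* if it is covered by at least $\theta|D^+|$ points of $D^+$.

By averaging, for any set of popular tuples there is a point $y\in D^+$ covering at least a fraction $\theta$ of them. We choose $r$ points in succession, each covering as many of the still uncovered popular tuples as possible. Let $\mathcal S(D)$ consist of their sets $D_y$. As $p$ is constant, the cost is polynomial. The number of popular tuples left uncovered is at most

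$$e^{-\theta r}|D|^p\le e^{-\rho^p/5}(\rho^sL)^p\le\tfrac14(\gamma L)^p. \tag{4}$$

Here we used $s+t+2\le1027$ and the inequality $e^{z/5}\ge4z^{1027}$ for $z=\rho^p\ge 2^{21000}$.

*Proof of (a).* Let $H$ be the number of heavy fibres. We have $2s-3s'\le-2t-5$ and $s-s'+2t+5\le1000$. Thus Theorem 2.2 gives

$$H\le c_0\big(\rho^{2s-3s'}L^2+\rho^{s-s'}L\big)\le2c_0\rho^{-2t-5}L^2\le(\gamma L)^2 .$$

Two points share at most one fibre, so $\sum_F|F\cap A|(|F\cap A|-1)\le|A|^2$, where $F$ runs over all fibres. A fibre $F$ carries at most $|F\cap A|$ edges. By the Cauchy–Schwarz inequality, the number of edges on heavy fibres is therefore at most

$$\sum_{F\text{ heavy}}|F\cap A|\le H+\sqrt H\,|A|\le2\kappa\gamma L^2 .$$

Put $a=|D\cap A|$. At least $a\delta L$ edges start in $D\cap A$, and

$$\frac{a\delta L}{4}\ge\frac{\rho^2\gamma L^2}{64\kappa}\ge2\kappa\gamma L^2 .$$

So at least $3a\delta L/4$ of them lie on light fibres. Call $y\in B$ *good* if at least $\gamma L$ of these light edges end in $y$. The other points of $B$ receive at most $\kappa\gamma L^2\le a\delta L/4$ of them in total. A single point receives at most $a$. Hence the number $g$ of good points satisfies $g\ge\delta L/2$.

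The edges ending in a point lie on different fibres. Therefore every good $y$ belongs to $D^+$, which proves (a). It also satisfies $|D_y\cap A|\ge\gamma L$.

*Proof of (b).* For a tuple $\tau\in(D\cap A)^p$, let $m(\tau)\le g$ be the number of good points covering it. Then $\sum_\tau m(\tau)\ge g(\gamma L)^p$. Since $|A|\le\rho L$, the tuples with $m(\tau)<\frac g2(\gamma/\rho)^p$ contribute at most $\frac g2(\gamma L)^p$ to this sum. Thus at least $\frac12(\gamma L)^p$ tuples satisfy $m(\tau)\ge\frac g2(\gamma/\rho)^p$. They are popular, because $g/2\ge L/\rho$ and $2s+3t+8\le p$ imply

$$\frac{m(\tau)}{|D^+|}\ge\rho^{-1-p(t+3)-(2s+3t+7)}\ge\theta .$$

By (4), the $r$ chosen points cover at least $\frac14(\gamma L)^p$ tuples from $A^p$. One chosen point $y$ therefore satisfies

$$|D_y\cap A|^p\ge\frac{(\gamma L)^p}{4r}\ge\big(\rho^{-2t-7}L\big)^p. \qquad\square$$

The size of $\mathcal S(D)$ is bounded in terms of $\rho$ alone. This allows us to iterate the lemma an unbounded number of times at polynomial total cost.

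**Lemma 3.3.** *Let $L\ge\rho_*^{1000}$. With $(N+L)^{O(1)}$ operations one can compute a family $\mathcal D$ of subsets of $U$, each of size at most $\rho_*^{2000}L$, such that for every web $(A,B)$ some $D\in\mathcal D$ satisfies $|D\cap A|\ge L/\rho_*$.*

*Proof.* Put $\rho_0=L^{1/1000}$ and $\rho_{i+1}=\rho_i^{0.99}$. Let $R$ be the largest index with $\rho_R\ge\rho_*$, so that $\rho_R\le\rho_*^2$. For $0\le i\le R$ we construct a family $\mathcal D_i$ of sets of size at most $\rho_i^{1000}L$ that has the required property for every web. Then $\mathcal D=\mathcal D_R$ will do.

For distinct $y,y'\in U$, let $D(y,y')$ consist of the points of $U$ in which a fibre through $y$ meets a different fibre through $y'$. It has at most $L^2=\rho_0^{1000}L$ points. Let $\mathcal D_0$ be the family of these sets.

Given a web, fix $y\in B$. It has at least $\delta L$ neighbours in $A$, and each of them has at least $\delta L-1\ge\delta L/2$ further neighbours in $B$. Hence some $y'\in B\setminus\{y\}$ has at least $\delta^2L/(2\kappa)=L/(512\kappa^3)$ neighbours in common with $y$. At most one of these is joined to $y$ along a fibre containing $y'$. Thus

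$$|D(y,y')\cap A|\ge \frac{L}{512\kappa^3}-1\ge\frac L{\rho_*}.$$

To pass from $\mathcal D_i$ to $\mathcal D_{i+1}$, we use Lemma 3.2 three times with $\rho=\rho_i$.

1. With $(s,t)=(1000,1)$, replace each set $D$ by the members of $\mathcal S(D)$. They have size at most $\rho^{669}L$.
2. With $(s,t)=(669,9)$, do the same again. The new sets have size at most $\rho^{454}L$.
3. With $(s,t)=(454,25)$, replace each set $D$ by $D^+$, which has size at most $\rho^{990}L=\rho_{i+1}^{1000}L$.

Let $(A,B)$ be a web. By induction, applied to the web $(B,A)$, some set in $\mathcal D_i$ contains at least $L/\rho_*\ge\rho^{-1}L$ points of $B$. By part (b), some set contains at least $\rho^{-9}L$ points of $B$ after the first step, and some set contains at least $\rho^{-25}L$ after the second. By part (a), some set in $\mathcal D_{i+1}$ contains at least $\delta L/2\ge L/\rho_*$ points of $A$.

Finally, $|\mathcal D_{i+1}|\le\rho_i^{60p}|\mathcal D_i|$ and $\prod_i\rho_i\le\rho_0^{100}$. So all families have at most $N^2L^{6p}$ members. Since $R=O(\log\log L)$, the total cost is polynomial. $\square$

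Now we bring in the data.

**Theorem 3.4.** *From the lines, the data and $U$ one can compute, with $(N+L)^{O(\kappa^c)}$ operations, a family $\mathcal C$ of subsets of $U$, each of size at most $\rho_*^{4005}L$, with the following property. Every solution of order at most $\kappa L$ that is supported in $U$ is supported in a member of $\mathcal C$.*

*Proof.* If $L<\rho_*^{1000}$, take all subsets of $U$ of size at most $\kappa L$. So let $L\ge\rho_*^{1000}$. We may assume that at most $\kappa L^2$ fibres are visible, as otherwise no solution has order at most $\kappa L$.

Let $V$ be the set of points of $U$ lying on at least $L/2$ visible fibres. By Theorem 2.2, $|V|\le10c_0\kappa^2L$. With $\mathcal D$ from Lemma 3.3, let $\mathcal C$ consist of all sets $D^{(1/4)}$, where

$$D=V\cup D_1\cup\dots\cup D_n,\qquad D_i\in\mathcal D,\quad 0\le n\le\kappa\rho_* . \tag{5}$$

Here $|D|\le\rho_*^{2002}L$, so (3) gives $|D^{(1/4)}|\le\rho_*^{4005}L$. There are at most $(|\mathcal D|+1)^{\kappa\rho_*}$ such sets.

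Let $X\subset U$ be the support of a solution, with $|X|\le\kappa L$. We claim that for every $S\subset X\setminus V$ with $|S|\ge L/4$ there is a web $(A,B)$ with $A\subset S$.

To see this, order the points of $X$ on each fibre cyclically. Each $x\in S$ lies on more than $L/2$ invisible fibres. On each of them the successor $y$ of $x$ differs from $x$, and we take $(x,y)$ as an edge. This gives a bipartite graph between $S$ and a copy of $X$ with at least $L^2/8$ edges, in which the edges at any vertex lie on different fibres. Now delete vertices of degree less than $\delta L$, one at a time. Fewer than $2\kappa L\cdot\delta L=L^2/8$ edges are lost. What remains is non-empty, and it is a web.

Start with $D=V$. As long as $S=X\setminus D$ has at least $L/4$ points, the claim and Lemma 3.3 provide a member of $\mathcal D$ containing at least $L/\rho_*$ points of $S$. We add it to $D$. After at most $\kappa\rho_*$ steps we reach a set of the form (5) with $|X\setminus D|<L/4$.

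A point $x\in X\setminus D$ lies on more than $L/2$ invisible fibres. Each contains another point of $X$, and these points are distinct. Fewer than $L/4$ of them lie outside $D$, so $x\in D^{(1/4)}$. Hence $X\subset D^{(1/4)}$. $\square$

## 4 Reconstruction from Arbitrary Lines

The preceding sections combine into the following deterministic procedure.

**Algorithm 4.1.** Let the lines, the data, the candidate set $U$ and $\kappa$ be given.

1. Compute the family $\mathcal C$ of Theorem 3.4.
2. For each $C\in\mathcal C$, list the reduced solutions supported in $C$, as in Lemma 2.3.
3. Return those of order at most $\kappa L$.

**Theorem 4.2.** *For any $L$ pairwise non-parallel lines, any data and any candidate set $U$ of size $N$, Algorithm 4.1 lists all reduced solutions of order at most $\kappa L$ supported in $U$. It uses $(N+L)^{O(\kappa^c)}$ operations. In particular, it either finds all minimizers of (2) or certifies that no solution supported in $U$ has order at most $\kappa L$.*

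*Proof.* Apply Theorem 3.4, and then Lemma 2.3 with $K=\rho_*^{4005}$, which is polynomial in $\kappa$. $\square$

The cost is polynomial for fixed $\kappa$, and quasi-polynomial if $\kappa$ is a fixed power of $\log L$. Uniqueness is not assumed, so the theorem also bounds the number of reduced solutions of order at most $\kappa L$ in $U$. In the setting of [5] we obtain the following.

**Corollary 4.3.** *Every exponential sum of order at most $M$ can be computed from its projections onto any $M+1$ pairwise non-parallel lines with a number of operations polynomial in $M$.*

*Proof.* Take $\kappa=1$ and $U=\tilde X$, so that $N\le\binom{M+1}2M^2$. By Theorem 2.1, the weight function of the sum is the unique minimizer of (2), and it is zero if $\tilde X$ is empty. $\square$

## 5 Lines through the Origin

In this section $b_1=\dots=b_L=0$. Lines through any other common point $x_0$ reduce to this case on replacing $f$ by $f(\,\cdot+x_0)$.

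For $M\ge L$, Theorem 2.1 no longer provides a candidate set. We construct one as follows. An *elementary equation* in unknown points $z,z',\ldots\in\mathbb R^2$ has one of the forms

(i) $v_j\cdot z=t$, where $d_j(t)\ne0$;

(ii) $v_j\cdot z=v_j\cdot z'$;

(iii) one coordinate of $z$ is zero.

Put $q=\lceil2\kappa\ln(4\kappa)\rceil$. Let $U^*$ be the set of all points that occur in the solution of a uniquely solvable system of at most $52q+6$ elementary equations.

**Lemma 5.1.** *If the lines pass through the origin and there is a solution of order $m\le\kappa L$, then there is a solution of order at most $m$ supported in $U^*$.*

*Proof.* Let $w\neq0$ be the given solution and $X$ its support. Introduce an unknown $z_x$ for each $x\in X$, and let $\Sigma$ consist of all equations (i) and (ii) that are satisfied by $z_x=x$.

Take any solution of $\Sigma$ and move each weight $w(x)$ to $z_x$, adding weights that collide. The projections do not change. Indeed, the points of a visible fibre stay on it, while the points of an invisible fibre stay on a common fibre and have total weight zero.

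If $\Sigma$ has more than one solution, some coordinate is non-constant on its affine solution space, and we add the equation (iii) that sets this coordinate to zero. Repeating this, we may assume that $\Sigma$ has a unique solution $(z_x^*)$. It remains to show that $z_x^*\in U^*$ for all $x$.

Given $Y\subset X$, assign level $0$ to its points. Assign level $1$ to those other points of $X$ that lie on two fibres, each of which is visible or meets $Y$. The remaining points have level $2$. We claim that $Y$ can be chosen with $|Y|\le2q$ so that every point of level $2$ lies on two fibres containing points of lower level.

For $L\le3$ take $Y=X$. For $L\ge4$, let $Y$ consist of $2q$ independent uniform random points of $X$. If $x\in X$ lies on at most one visible fibre, there is a set $J_x\subset X\setminus\{x\}$ of $L-1$ points on different fibres through $x$. Since $(L-2)/|X|\ge1/(2\kappa)$, splitting the sample into two halves gives

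$$\Pr\big(|Y\cap J_x|<2\big)\le2e^{-q/(2\kappa)}\le\frac1{2\kappa}.$$

So for some $Y$ at most $L/2$ points have level $2$. For such a point $x$, the set $J_x$ contains at least $L/2\ge2$ points of lower level. This proves the claim.

For each $x\notin Y$, fix two equations of $\Sigma$ that express $z_x$ through constants and unknowns of lower level. Then each $z_x$ is an affine function of $(z_y)_{y\in Y}$ by virtue of at most six equations. Substituting these functions into $\Sigma$ gives a uniquely solvable system in at most $4q$ scalar unknowns, and at most $4q$ of its equations already determine the solution. Each of them comes from one equation of $\Sigma$ and at most twelve equations used in the substitution. Adding at most six equations for a given $z_x$, we obtain a uniquely solvable subsystem of at most $52q+6$ equations that involves $z_x$. $\square$

**Theorem 5.2.** *For $L$ distinct lines through the origin and any data, $(2L)^{O(\kappa^c)}$ operations suffice to find a solution of least order among all weight functions on $\mathbb R^2$, or to certify that no solution has order at most $\kappa L$.*

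*Proof.* As before, we may assume that at most $\kappa L^2$ fibres are visible. Up to renaming the unknowns, there are then $(2\kappa L)^{O(q)}$ systems in the definition of $U^*$. Solve them all, and apply Theorem 4.2 with $U=U^*$. The result is correct by Lemma 5.1. $\square$

Suppose that the directions and the data lie in a number field, which is given as part of the input. The algorithm then handles them only through linear algebra and equality tests over this field. For fixed $\kappa$ it is therefore polynomial in the Turing model. In the same model, the condition $M=O(L)$ cannot be relaxed by any power of $L$, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.3.** *Fix $\varepsilon>0$. Given $L$ distinct lines through the origin and data, both over a real number field, and an integer $M\le L^{1+\varepsilon}$, it is NP-hard to decide whether there is a solution of order at most $M$. The same holds if the solution must be supported in $\tilde X$.*

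*Proof.* Given $3n$ distinct positive integers $r_i,s_i,t_i$ $(1\le i\le n)$, it is NP-hard to decide whether there are permutations $\sigma,\tau$ with $r_i+s_{\sigma(i)}=t_{\tau(i)}$ for all $i$, see [10]. We encode this problem in three directions. To add many further directions cheaply, we convolve with Rényi's regular polygon [16], in the manner of [5, Lemma 2.2].

Fix an integer $k\ge1/\varepsilon$ and put $m=(2n)^k$. Let $Q$ consist of the $2m$ points $u_l=(\cos\frac{\pi l}m,\sin\frac{\pi l}m)$, with $l$ taken modulo $2m$, and put $g(u_l)=(-1)^l$. For $0\le j<m$, the projection of $g$ in the direction of angle $\pi(2j+1)/(2m)$ vanishes, since $l\mapsto2j+1-l$ preserves the projected point and reverses the sign. Take the unit vectors with these angles as $v_4,\dots,v_L$, where $L=m+3$, and put $d_4=\dots=d_L=0$.

These vectors and the points of $Q$ have coordinates in $\mathbb F=\mathbb Q(\cos\frac\pi{2m})$. Let $\alpha=2^{1/7}$. The field $\mathbb F$ is abelian over $\mathbb Q$, so it contains no root of $z^7-2$. Since $7$ is prime, this polynomial is irreducible over $\mathbb F$, and $1,\alpha,\dots,\alpha^6$ are linearly independent over $\mathbb F$. Put

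$$v_1=(\alpha,\alpha^2),\qquad v_2=(\alpha^3,\alpha^5),\qquad v_3=v_1+v_2 .$$

These three vectors are pairwise independent, and none is orthogonal to a non-zero vector of $\mathbb F^2$. Hence all $L$ directions are distinct. Define

$$d_1(r_i+v_1\cdot u)=d_2(s_i+v_2\cdot u)=d_3(t_i+v_3\cdot u)=g(u)\qquad\text{for } 1\le i\le n,\ u\in Q,$$

with the value zero elsewhere. Each of these three directions has exactly $M:=2nm$ visible fibres, and $M=m^{1+1/k}\le L^{1+\varepsilon}$. The instance can be written down in polynomial time over $\mathbb F(\alpha)$, a field of degree $O(m)$.

Suppose that $\sigma,\tau$ exist. Define $y_i$ by $v_1\cdot y_i=r_i$ and $v_2\cdot y_i=s_{\sigma(i)}$. Then $w=\sum_i g(\,\cdot-y_i)$ is a solution of order $M$, and it is supported in $\tilde X$.

Conversely, let $X$ be the support of a solution of order at most $M$. In each of the first three directions, all $M$ visible fibres meet $X$. So each contains exactly one point of $X$, and together they contain $X$. For $y\in X$ we can therefore write

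$$v_1\cdot y=r_i+v_1\cdot u,\qquad v_2\cdot y=s_{i'}+v_2\cdot u',\qquad v_3\cdot y=t_{i''}+v_3\cdot u''.$$

It follows that

$$(r_i+s_{i'}-t_{i''})+v_1\cdot(u-u'')+v_2\cdot(u'-u'')=0 .$$

The independence of $1,\alpha,\alpha^2,\alpha^3,\alpha^5$ yields $r_i+s_{i'}=t_{i''}$ and $u=u'=u''$. The $n$ points of $X$ with $u=u_0$ thus use each of the $3n$ integers exactly once, and they provide $\sigma$ and $\tau$. $\square$

We return to the range $L\ge M+1$. For lines through the origin, Algorithm 4.1 can then be replaced by a convex program. We write $\|w\|_1=\sum_y|w(y)|$ and verify the usual null space property. The gain of a factor two over the coherence criterion comes from a single extra equation, namely that a ghost has total weight zero.

**Theorem 5.4.** *For $L$ distinct lines through the origin, every ghost $h$ satisfies*

$$2L\,|h(y)|\le\|h\|_1\qquad\text{for all } y\in\mathbb R^2. \tag{6}$$

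*If $w$ is a solution of order at most $M$ and $u$ is any solution, then*

$$\|u\|_1\ge\|w\|_1+\Big(1-\frac ML\Big)\|u-w\|_1 .$$

*In particular, for $L\ge M+1$, $w$ is the unique solution of least $\ell_1$-norm.*

*Proof.* Let $J$ be the set of points $x\ne y$ that share a fibre with $y$, and let $J'$ be the set of all other points $x\ne y$. Summing $h$ over the $L$ fibres through $y$, and over all fibres of one direction, gives

$$Lh(y)+\sum_{x\in J}h(x)=0,\qquad h(y)+\sum_{x\in J}h(x)+\sum_{x\in J'}h(x)=0 .$$

Subtracting the second equation from twice the first, we obtain

$$(2L-1)h(y)=\sum_{x\in J'}h(x)-\sum_{x\in J}h(x).$$

The right-hand side has modulus at most $\|h\|_1-|h(y)|$, which proves (6). Now take $h=u-w$ and $X=\operatorname{supp}w$. The triangle inequality gives

$$\|u\|_1\ge\|w\|_1+\|h\|_1-2\sum_{y\in X}|h(y)|,$$

and (6) bounds the subtracted term by $(M/L)\|h\|_1$. $\square$

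By Theorem 2.1 it suffices to minimize over $\tilde X$. This is a second-order cone program with at most $\binom L2M^2$ complex unknowns, and a linear program for real data. The number $M+1$ cannot be lowered for arbitrary directions, since the even and the odd vertices of a regular $2M$-gon have the same projections in $M$ directions.

## 6 Two Examples

We finish with two small examples on the effect of non-zero offsets $b_j$. First, consider

$$f(x)=1-e^{ix_1}-e^{ix_2}$$

on the four lines $x_1=0$, $x_2=0$, $x_1-x_2=\pi$ and $x_1+x_2=0$. On each of the first three lines, a different pair of terms cancels. In the coordinates $(\xi_1,\xi_2)$ of the frequency plane, the visible fibres are

$$\xi_2=1,\qquad \xi_1=1,\qquad \xi_1+\xi_2=0,\qquad \xi_1-\xi_2\in\{-1,0,1\}.$$

Each true frequency lies on only two of them, whereas the spurious point $(1,1)$ lies on three. So even for $L=M+1$, ranking candidates by their number of visible fibres can mislead.

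Second, the exponential sum

$$1-\cos x_1-\cos x_2+\cos(x_1+x_2)$$

vanishes on the three lines $x_1=0$, $x_2=0$ and $x_1+x_2=\pi$. Its weight function satisfies $h(0)=1$ and $\|h\|_1=4<2L$. Thus (6) can fail for lines without a common point.

For such lines we leave two questions open: whether $\ell_1$-minimization always succeeds for $L=M+1$, and whether the candidate set can be removed from Theorem 4.2 when $M\ge L$.
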